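# Theory Revision with Few or No Membership Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How hard is it to repair a formula when the expert will no longer take questions? Goldsmith and Sloan showed that a Horn sentence with $m$ clauses that needs $e$ deletions can be revised with a number of membership and equivalence queries polynomial in $m$ and $e$. This paper shows how far the membership queries can be dispensed with, when hypotheses are CNF formulas and the *cost* bounds both their number and their size. Without membership queries, the worst-case cost lies between $2^{\Omega(\mu)}$ and $(me)^{O(\mu)}$, where $\mu=\min(m,e^{1/3})$. The upper bound holds for every initial CNF and is independent of the number of variables. The lower bound holds for read-once Horn sentences and randomized algorithms, and for $m\ge e^{1/3}$ it survives $\Omega(e^{2/3})$ membership queries. For fixed $m$, the cost is $e^m$ up to polylogarithmic factors. Finally, for every $\delta>0$ there are $\gamma>0$ and a family of Horn sentences with $e^{1-\delta}\le m\le e$ that need $(me)^{1-\delta}$ membership queries even when cost $2^{e^\gamma}$ is allowed.

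## 1. INTRODUCTION

Suppose that you take over a bakery, together with the previous owner's rules about what ruins a loaf:

(*Rye* AND *Cold* AND *ShortRise*) → **F**,  (*Spelt* AND *Humid* AND *OldYeast*) → **F**.

On a cold, humid morning, a rye loaf made with old yeast fails despite a long rise. Perhaps *ShortRise* should be deleted from the first rule, or perhaps *Spelt* from the second. A telephone call would settle it, but the previous owner has retired and seldom answers. How many more loaves will you lose?

This is a problem of *theory revision*. In the model of Sloan and Turán [16], a telephone call is a membership query, and putting a theory to use until it fails is an equivalence query. Goldsmith and Sloan [9] gave an algorithm that uses both kinds to revise Horn sentences in the deletions-only model, with a bound of $O(m^3e)$ queries. They offered evidence that membership queries may be necessary, and raised the possibility of lowering the exponent on $m$.

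In this paper we give two results on how far their theorem can be improved. Say that an algorithm has *cost* at most $T$ if it asks at most $T$ equivalence queries, each a CNF with at most $T$ clauses.

First, we find the price of removing the membership queries. It grows exponentially with the number of clauses until that number reaches about $e^{1/3}$. Beyond that point, the exponent stays at $e^{1/3}$ up to a logarithmic factor. For large $e$, the worst-case cost over Horn sentences with $m$ clauses is as follows.

| Clauses | Lower bound | Upper bound |
|---|---|---|
| $m$ fixed | $\Omega(e^m/\log^{2m}e)$ | $O(e^m\log^m e)$ |
| $m\le e^{1/3-\epsilon}$, $\epsilon>0$ fixed | $e^{\Omega(m)}$ | $e^{O(m)}$ |
| $m\ge e^{1/3}$ | $2^{\Omega(e^{1/3})}$ | $(me)^{O(e^{1/3})}$ |

The last lower bound holds even if a small constant times $e^{2/3}$ membership queries are allowed.

Second, we show that on certain Horn sentences with $m$ close to $e$, bringing the cost down to a polynomial takes nearly $me$ membership queries. Thus an algorithm of polynomial cost can guarantee $O(m^ae^b)$ membership queries only if $a+b\ge2$.

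### 1.1 More details about the model

Our lower bounds are unconditional. They allow the algorithm to be randomized, to know $e$, to compute without limit, and to use CNF hypotheses that are not Horn. Some restriction on hypotheses is unavoidable, since the halving algorithm [2] needs only $O(e\log(mn))$ unrestricted equivalence queries, where $n$ is the number of variables.

Our algorithm is deterministic and does not know $e$. Its hypotheses are conjunctions of subclauses of the initial clauses, so they are Horn whenever the initial theory is. As in [9], one initial clause may give rise to several hypothesis clauses. The final hypothesis is equivalent to the target. Exhaustive search converts it to a syntactic revision of the initial theory without further queries, but our time bound does not include that search.

### 1.2 Related work

Revision algorithms using both kinds of query have been given for Horn sentences, DNF formulas, and other classes [9, 10, 11, 12, 16]. The lower bounds in that line of work count the two kinds together and are at most polynomial. Certificate bounds for learning Horn sentences appear in Arias et al. [5], and computational hardness results for revision from examples in Greiner [13].

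The papers closest to this one concern learning DNF from scratch without membership queries.

Angluin [3] introduced approximate fingerprints to show that DNF cannot be learned with polynomially many equivalence queries on polynomial-size DNF hypotheses. A superpolynomial bound for revision without membership queries follows by starting from copies of a clause that contains every variable. The choice between two kinds of counterexample in Section 3 is hers. We set the parameters to economize on deletions, and extend the argument to algorithms that have membership queries.

Hellerstein, Kletenik, Sellie, and Servedio [14] sharpened her bound and gave a matching $2^{\tilde O(\sqrt n)}$ algorithm for polynomial-size DNF. It enumerates short terms called seeds. They observe that $\sqrt n$ disjoint terms of length $\sqrt n$ have no seed shorter than $\sqrt n-1$. That formula can arise from $O(n)$ deletions, so seeds alone do not give a cube root.

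Blum and Singh [6] PAC-learn $k$-term DNF with DNF hypotheses in time $n^{O(k)}$, using literals to rule out terms. Lemma 6 applies this idea online, with no dependence on $n$.

We also borrow some general tools. The unions of a few examples in Lemma 5 were suggested by dependent random choice [8]. Section 5 uses the standard expansion argument for parity-check codes [15], and distance amplification in the manner of Alon et al. [1].

### 1.3 Unrelated work

One can ask the opposite question: how few equivalence queries suffice when membership queries are plentiful? See Bshouty et al. [7].

## 2. DEFINITIONS AND NOTATION

A clause is a set of literals. We write Horn clauses as implications, with head **F** if no variable is unnegated and body **T** if none is negated. An assignment $x$ is identified with the set of variables that it makes true, and it *covers* $S$ if $S\subseteq x$. The models of a Horn sentence are closed under intersection. We write $\log$ for $\log_2$.

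The initial theory is a CNF $\varphi_0=C_1\wedge\dots\wedge C_m$. A *deletion* fixes one occurrence of a variable to a constant, and so removes either a literal or a clause. A target at revision distance at most $e$ can therefore be written as
$$\bigwedge_{i\in I}(C_i\setminus D_i),\qquad I\subseteq[m],\quad D_i\subseteq C_i,\quad \sum_{i\in I}|D_i|\le e. \tag{1}$$
We assume $e\ge2$.

The query $\mathrm{MQ}(x)$ returns the value of the target on $x$. The query $\mathrm{EQ}(h)$ returns "Correct" or a counterexample. A counterexample is *positive* if it satisfies the target and *negative* otherwise.

An algorithm *revises $\varphi_0$ at distance $e$* if it obtains the answer "Correct" with probability at least $1/2$, for every target at distance at most $e$ and every truthful way of answering. Thus we count its output as its last equivalence query. Bounds on cost and on membership queries apply to every run.

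## 3. A LOWER BOUND FOR READ-ONCE HORN SENTENCES

Let $B_1,\dots,B_m$ be disjoint sets of $d$ variables each, and let
$$\theta_{m,d}=\bigwedge_{i=1}^m(B_i\to\mathbf F).$$

The target will keep a few random variables of each body. A hypothesis clause with few negated variables is then falsified by a sparse assignment, which is almost surely positive. If there is no such clause, the hypothesis is satisfied by a dense random assignment, which is almost surely negative. Neither counterexample says much. Membership queries may let the algorithm find a target clause, but then we switch that clause off and continue with the others.

**LEMMA 1.** *Suppose an algorithm revises $\theta_{m,d}$ at distance $md$ with at most $q$ membership queries and cost at most $T$. Let $r\in[m]$, and put*
$$\lambda=\frac{2\ln(8T^2)}{d},\qquad k=\Big\lceil\frac{q+3}{r}+\log(mT)\Big\rceil .$$
*Then $4T(\lambda k)^{m-r+1}\ge1$.*

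PROOF. We may assume $\lambda k<1$, which implies $\lambda<1$ and $k<d$. Choose independent, uniformly random $k$-subsets $S_i\subseteq B_i$, and let the target be $\bigwedge_i(S_i\to\mathbf F)$. Independently, choose assignments $w_1,\dots,w_T$ in which each variable is 0 with probability $\lambda$, all choices being independent.

Membership queries are answered truthfully. The oracle keeps a set of *exposed* indices, initially empty. A hypothesis clause is *live* if it is not a tautology and negates no variable of any $B_i$ with $i$ exposed. The $\tau$th equivalence query $h$ is answered as follows.

1. Suppose some live clause has at most $d/2$ negated variables. Take the first one, and let $y$ be its set of negated variables. Then $y$ falsifies $h$. If $y$ satisfies the target, return $y$. Otherwise expose the least $i$ with $S_i\subseteq y$, and repeat this step. Since the clause was live, $i$ was not already exposed.
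2. If there is no such clause, obtain $x$ from $w_\tau$ by setting $B_i$ to 0 for every exposed $i$. If $x$ satisfies $h$ and falsifies the target, return $x$. Otherwise declare a *miss*.

At the first miss or the $r$th exposure the oracle gives up, and from then on it answers in any truthful way. The algorithm cannot succeed unless the oracle gives up.

*Misses.* When step 2 is reached, $w_\tau$ is independent of the target, the hypothesis, and the exposed set. The assignment $x$ satisfies every clause that is not live. It falsifies a given live clause with probability at most $(1-\lambda)^{d/2}\le1/(8T^2)$.

At least $m-r+1$ indices are unexposed. For each of them, $x$ fails to cover $S_i$ with probability at most $\lambda k$, and these events are independent because the $S_i$ are disjoint. Summing over clauses and queries, the probability of a miss is at most
$$1/8+T(\lambda k)^{m-r+1}.$$

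*Exposures.* Fix the algorithm's coins and $w_1,\dots,w_T$. Describe a run up to its $r$th exposure by the membership answers, padded to $q$ bits, and the list of the $r$ pairs $(\tau,i)$ such that query $\tau$ exposed $i$. There are at most $2^q(mT)^r$ descriptions.

From a description we can replay the run without knowing the target. So each description determines distinct indices $i_1,\dots,i_r$ and assignments $y_1,\dots,y_r$ of size at most $d/2$, and it describes the actual run only if $S_{i_a}\subseteq y_a$ for all $a$. That event has probability at most $2^{-kr}$. Hence the probability of $r$ exposures is at most $2^q(mT)^r2^{-kr}\le1/8$.

Together these give $1/2\le1/4+T(\lambda k)^{m-r+1}$. □

**THEOREM 2.** *Consider algorithms that revise $\theta_{m,\lfloor e/m\rfloor}$ at distance $e$ with CNF hypotheses.*

*(a) There is an absolute constant $\rho_0>1$ such that, if $e\ge\rho_0m^3$, every such algorithm with at most $\sqrt{me}$ membership queries has cost greater than $(e/m^3)^{m/10}$.*

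*(b) For fixed $m$, every such algorithm with $O(\log e)$ membership queries has cost $\Omega(e^m/\log^{2m}e)$.*

PROOF. (a) Put $\rho=e/m^3$, and suppose $T\le\rho^{m/10}$. Apply Lemma 1 with $r=\lceil m/2\rceil$. Since $d\ge\rho m^2/2$ and $q\le m^2\sqrt\rho$, we have
$$\lambda=O\Big(\frac{\log\rho}{\rho m}\Big),\qquad k=O(m\sqrt\rho),$$
with absolute constants. For large enough $\rho_0$ this gives $\lambda k\le\rho^{-1/3}$. As $m-r+1\ge m/2$, the lemma yields $1\le4\rho^{m/10-m/6}$, which is false for large $\rho_0$.

(b) We may assume $T\le e^m$. With $r=1$ we have $\lambda=O((\log e)/e)$ and $k=O(\log e)$, and the lemma gives $T\ge(\lambda k)^{-m}/4$. □

The initial theory can be made arbitrarily large compared with $e$. Lengthen the bodies with fresh variables, add clauses $v\to\mathbf F$ on further fresh variables, and let the target retain all of these. The oracle sets the first kind of variable to 1 and the second to 0, in both hypotheses and counterexamples. The proof of Lemma 1 is unaffected, since it treats membership answers only as bits.

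**COROLLARY 3.** *For all $m$ and all $e\ge\rho_0$, some read-once Horn sentence with $m$ clauses requires cost $2^{\Omega(\min(m,e^{1/3}))}$ to revise at distance $e$ with CNF hypotheses and no membership queries. If $m\ge e^{1/3}$, this remains true with $ce^{2/3}$ membership queries, for an absolute constant $c>0$.*

PROOF. Apply Theorem 2(a) with $\min(m,\lfloor(e/\rho_0)^{1/3}\rfloor)$ clauses, and pad to $m$ clauses. □

## 4. REVISING WITH EQUIVALENCE QUERIES ALONE

We now show that the cube root cannot be replaced by a larger power. In this section $\varphi_0$ is any CNF, and we fix a representation (1) of the target.

The idea is to treat lightly and heavily edited clauses differently. All clauses with at most about $e^{2/3}$ deletions can be handled together. At most about $e^{1/3}$ clauses remain, and each of them multiplies the cost by a polynomial.

### Proposers

Let $Z_i(x)$ be the set of literals of $C_i$ that $x$ makes true. Then
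$$x\text{ falsifies }C_i\setminus Y\iff Z_i(x)\subseteq Y.$$
A *proposal* $(i,Y)$ stands for the clause $C_i\setminus Y$. It is *sound* if $i\in I$ and $Y\subseteq D_i$, in which case the target implies it.

An *$(M,P)$-proposer* is a deterministic procedure, with no oracles, that reads up to $M$ assignments. It makes proposals when it starts and after each input, at most $P$ in all, whatever the inputs are. An input sequence is *legal* if each input satisfies all sound proposals made before it was read.

For $K\subseteq I$, a *$K$-example* is an assignment that falsifies $C_i\setminus D_i$ for some $i\in K$. The proposer *handles* $K$ if no legal sequence of $M$ inputs consists entirely of $K$-examples. For instance, the $(1,0)$-proposer SILENT, which proposes nothing, handles $\emptyset$.

**Algorithm 1** RUN$(A)$, for an $(M,P)$-proposer $A$.

```
1: start A; h = the conjunction of its proposals
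2: while A has read fewer than M inputs do
3:    x = EQ(h)
4:    if x = "Correct" then halt with h
5:    if h(x) = 0 then remove from h every clause that x falsifies
6:    else give x to A and add the new proposals to h
7: return "Failure"
```

**LEMMA 4.** RUN$(A)$ *has cost at most $M+P$. It succeeds if $A$ handles $I$.*

PROOF. Each positive counterexample removes a proposal, so there are at most $P$ of them. There are at most $M$ other queries. Sound proposals are never removed, so the negative counterexamples form a legal sequence of $I$-examples. If $A$ handles $I$, there are fewer than $M$ of them. □

### Light clauses

Fix an integer $\ell\ge1$, and call $i\in I$ *light* if $|D_i|\le\ell^2$. An *$i$-piece* is either a set $Z_i(x)$ of size at most $\ell^2$, where $x$ is an input already read, or a one-element subset of such a set.

The proposer LIGHT reads up to $M_0=2e+1$ inputs. For every $i\in[m]$, it proposes $(i,Y)$ as soon as $Y$ is a union of at most $2\ell$ $i$-pieces. This includes the empty union. It makes at most
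$$P_0=m\big(1+M_0(\ell^2+1)\big)^{2\ell}$$
proposals.

**LEMMA 5.** LIGHT *handles the set of light indices.*

PROOF. Consider a legal sequence in which each input falsifies a light target clause, and charge each input to one such clause. Fix a light $i$, and go through the inputs charged to it in order. Each has $Z_i(x)\subseteq D_i$, so each $Z_i(x)$ becomes a piece.

For the analysis, keep two subsets $V$ and $Y$ of $D_i$, initially empty. Call $x$ *new* if $Z_i(x)\not\subseteq V$, and *far* if $|Z_i(x)\setminus Y|>\ell$. After classifying $x$, add $Z_i(x)$ to $V$, and also to $Y$ if $x$ is far. At most $|D_i|$ inputs are new, and at most $|D_i|/(\ell+1)<\ell$ are far. In particular, $Y$ is always a union of fewer than $\ell$ pieces.

Suppose $x$ is neither new nor far. Then $Z_i(x)\setminus Y$ has at most $\ell$ elements, and each already forms a one-element piece. So $(i,Y\cup Z_i(x))$ was proposed before $x$ was read. This proposal is sound and $x$ falsifies it, contradicting legality.

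Thus at most $2|D_i|$ inputs are charged to $i$, and the sequence has length at most $2e<M_0$. □

### One more clause

Suppose $A$ handles $K$, and we wish to handle $j$ as well. If a literal $u\in Z_j(x)$ has not been deleted, then $x$ satisfies target clause $j$, so $A$ can deal with $x$. One copy of $A$ for each literal of $C_j$ would work, but would make the cost depend on $n$. Instead we keep one copy for each *cell* of a partition, and split a cell when its copy is used up.

Let $A$ be an $(M,P)$-proposer, and put $s=e(\lceil\log M\rceil+1)$ and $b=3s+1$.

**Algorithm 2** ADDCLAUSE$(A,j)$. Each new cell gets a fresh copy of $A$, and all proposals of all copies are passed on at once. If split number $s+1$ falls due, the procedure stops proposing and ignores further inputs.

```
1: Y = ∅; propose (j, Y); make C_j the only cell
2: for each input x do
3:    if Z_j(x) ⊄ Y then
4:       u(x) = the first literal of Z_j(x) \ Y
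5:       give x to the copy for the cell S containing u(x)
6:       if that copy has now read M inputs then {a split is due}
7:          U = {u(x') : x' was read by that copy}
8:          discard S and its copy; make S \ U a new cell
9:          if |U| = 1 then Y = Y ∪ U; propose (j, Y)
10:         else divide U into two new cells, as evenly as possible
```

At most $b$ copies are created. So with an input limit of $M'=bM$, this is an $(M',P')$-proposer, where $P'=bP+s+1$. Notice that
$$M'+P'+1\le b(M+P+1). \tag{2}$$

**LEMMA 6.** *If $A$ handles $K$ and $j\in I$, then* ADDCLAUSE$(A,j)$ *handles $K\cup\{j\}$.*

PROOF. Consider a legal sequence of $(K\cup\{j\})$-examples. The inputs given to any one copy are legal for that copy. When a split is due, one of that copy's $M$ inputs, say $x$, is therefore not a $K$-example. Then $Z_j(x)\subseteq D_j$, so $u(x)\in U\cap D_j$. Thus $U$ meets $D_j$ whenever a split is due.

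It follows that $Y\subseteq D_j$ at all times. Hence $(j,Y)$ is sound, and by legality the test in line 3 always succeeds.

After a literal has belonged to $U$ in $a\ge1$ splits, it is either in $Y$ or in a cell of size at most $\lceil M/2^a\rceil$. It therefore belongs to $U$ at most $\lceil\log M\rceil+1$ times. Since $|D_j|\le e$, at most $s$ splits fall due.

Every input is thus given to one of at most $b$ copies, and at most $s<b$ copies read as many as $M$ inputs. The sequence has length less than $bM$. □

### The algorithm

**Algorithm 3** REVISEWITHOUTMQ$(\varphi_0)$. In stage $E$, the subroutines use $E$ in place of $e$.

```
1: for E = 2, 4, 8, ... do
2:    ℓ = ⌈E^(1/3)⌉
3:    for each J ⊆ [m] with |J| ≤ ℓ do
4:       if m ≤ ℓ then A = SILENT else A = LIGHT
5:       for each j ∈ J do A = ADDCLAUSE(A, j)
6:       RUN(A)
```

**THEOREM 7.** *Algorithm* REVISEWITHOUTMQ *revises any CNF with $m$ clauses that needs at most $e$ deletions, using no membership queries, at cost $(me)^{O(\mu)}$ and in time $n^{O(1)}(me)^{O(\mu)}$, where $\mu=\min(m,e^{1/3})$. For fixed $m$, the cost is $O(e^m\log^me)$. If $\varphi_0$ is Horn, so is every hypothesis.*

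PROOF. Consider a stage with $E\ge e$. If $m\le\ell$, take $J=I$. Otherwise take $J$ to be the indices in $I$ that are not light; there are at most $E/\ell^2\le\ell$ of them. By Lemmas 5 and 6 the resulting proposer handles $I$, and by Lemma 4 the run succeeds. So every stage reached has $E<2e$.

To bound the cost of a stage, let $B=cmE\log(mE)$, with the constant $c$ large enough that
$$3E(m\log B+2)+1\le B.$$
The starting proposer has $M\le B$. By induction, before each of the at most $m$ applications of ADDCLAUSE we have $M\le B^m$, and hence $b\le B$.

Put $\nu=\min(m,\ell)$. By (2) and Lemma 4, each run costs at most $2B^\nu$ if $m\le\ell$, and at most $(M_0+P_0+1)B^\nu$ otherwise. Both are $(mE)^{O(\nu)}$, and a stage has at most $(m+1)^\nu$ runs. Summing over stages gives the first bound. The work is polynomial in $n$ and this bound.

For fixed $m$, all but a bounded number of stages have $m\le\ell$. These cost $O((E\log E)^m)$ each, and their sum is $O(e^m\log^me)$. Finally, every subclause of a Horn clause is Horn. □

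Theorems 2 and 7 and Corollary 3 give the table in the introduction. Negating all formulas transfers the results to DNF, and the negation of $\theta_{m,d}$ is monotone. This covers the other class studied in [9].

**COROLLARY 8.** *In the deletions-only model, with DNF hypotheses measured by their number of terms and no membership queries, the worst-case cost of revising a monotone 2-term DNF is $\Omega(e^2/\log^4e)$ and $O(e^2\log^2e)$.*

## 5. HORN SENTENCES THAT NEED MANY MEMBERSHIP QUERIES

In Section 3 we granted the algorithm a full bit of information for each membership query. Clauses with heads let us make almost every answer predictable. We build a Horn sentence whose models either encode a single codeword or have nearly twice as many zeros as such an encoding. The target will reject every model of the first kind, and will be very likely to accept any given model of the second.

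### The code

**LEMMA 9.** *There is a constant $\beta>0$ such that, for all large even $L$, there are at most $L/2$ nonempty subsets of $[L]$, called checks, with the following properties. Each check has size at most $\log L$, and every nonempty $U\subseteq[L]$ with $|U|<\beta L$ meets some check in exactly one position.*

PROOF. Let each position make five independent, uniform picks among $L/2$ checks. A check consists of the positions that picked it.

If a set of size $s\le L/5$ meets no check exactly once, then its $5s$ picks fall within $v=\lfloor5s/2\rfloor$ checks. The probability that this happens for some set of size $s$ is at most
$$\binom Ls\binom{L/2}{v}\Big(\frac{2v}{L}\Big)^{5s}\le\Big(\frac{3L}{s}\Big)^s\Big(\frac{15s}{L}\Big)^{5s/2}=\Big(3\cdot15^{5/2}(s/L)^{3/2}\Big)^s.$$
For small enough $\beta$, the sum over $1\le s<\beta L$ is at most $1/2$.

A given check has at least $g=\lceil\log L\rceil$ positions with probability at most $10^g/g!=o(1/L)$. So some outcome has both properties. Discard its empty checks. □

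A *codeword* is a string in $\{0,1\}^L$ with even parity on every check. There are at least $2^{L/2}$ codewords.

Fix $0<\eta<1/4$ and an integer $k$ with $(1-\beta)^k\le\eta$. Let $N$ be a large power of two, put $L=4N\log N$, and divide $[L]$ into $N$ blocks of length $4\log N$. Each of the $z=N^k$ ordered $k$-tuples of blocks gives a *large window*, the union of its blocks. The *windows* are the large windows and the checks. They are kept distinct even when they are equal as sets.

We use a variable $u_{a,b}$ for each position $a$ and bit $b$, and a variable $u_{A,\sigma}$ for each window $A$ and pattern $\sigma\in\{0,1\}^A$. The value 1 means that the bit or pattern is ruled out. Let $\Gamma$ consist of the following Horn clauses:

1. $u_{a,0}\wedge u_{a,1}\to\mathbf F$, for each position $a$;
2. $u_{a,\sigma(a)}\to u_{A,\sigma}$, for each window $A$, pattern $\sigma$, and $a\in A$;
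3. $\big(\bigwedge_{\sigma:\sigma(a)=b}u_{A,\sigma}\big)\to u_{a,b}$, for each window $A$, position $a\in A$, and bit $b$;
4. $\mathbf T\to u_{A,\sigma}$, for each check $A$ and pattern $\sigma$ of odd parity.

Let $W$ be the set of variables of the large windows. Then $N^{k+4}\le|W|\le N^{5k}$. For large $N$, the sentence $\Gamma$ has at most $2|W|$ variables and at most $N^{6k}$ clauses.

The *code point* of a codeword $c$ is the assignment whose zeros are exactly the variables $u_{a,c(a)}$ and $u_{A,c|_A}$.

**LEMMA 10.** *(a) Every code point is a model of $\Gamma$ with exactly $z$ zeros in $W$.*

*(b) Every other model of $\Gamma$ has at least $(2-\eta)z$ zeros in $W$.*

*(c) The intersection of any $2^{L/4}$ or more code points has at least $Nz$ zeros in $W$.*

PROOF. Part (a) follows by inspecting the four kinds of clause.

For (b), take a model, and call a bit or pattern *open* if its variable is 0. By the first kind of clause, each position has an open bit. By the second, open patterns use only open bits. By the third, each open bit extends to an open pattern in every window containing its position. By the fourth, open patterns on checks are even.

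Let $U$ be the set of positions with two open bits. If $U$ is empty, the model is a code point. If a check met $U$ in exactly one position, it would have two open patterns differing only there, and one of them would be odd. So Lemma 9 gives $|U|\ge\beta L$ for every other model. Then $U$ meets at least $\beta N$ blocks, and hence at least $(1-\eta)z$ large windows. Each of these has at least two open patterns, and every window has at least one.

For (c), suppose the codewords show $n_j$ different patterns on block $j$. Then $\prod_jn_j\ge2^{L/4}=N^N$, so the average of the $n_j$ is at least $N$. A large window whose tuple begins with block $j$ contributes at least $n_j$ zeros to the intersection. □

### The lower bound

**THEOREM 11.** *For every $\delta\in(0,1)$ there is $\gamma>0$ such that, for infinitely many $e$, some Horn sentence with $m$ clauses, $e^{1-\delta}\le m\le e$, has the following property. Every algorithm that revises it at distance $e$ with CNF hypotheses and cost at most $2^{e^\gamma}$ needs at least $(me)^{1-\delta}$ membership queries.*

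PROOF. Take $\eta=\delta/4$, fix an integer $c\ge6k/\eta$, and put $t=N^c$. All asymptotics are for $N\to\infty$. Let $\varphi_0$ consist of $\Gamma$ and $t$ copies of the clause $W\to\mathbf F$, and put $e=t|W|$. Then
$$t\le m\le2t\le e\le t^{1+\eta},$$
so $e^{1-\delta}\le m\le e$. With $\gamma=1/(2c)$ we have $e^\gamma\le N$. Consider an algorithm with at most $q$ membership queries and cost at most $T=2^N$.

*The target.* Put
$$p=L/t,\qquad \alpha=tp^{2-\eta}\le t^{-(1-2\eta)},\qquad r=\lfloor1/(80\alpha)\rfloor.$$
The target is $\Gamma\wedge\bigwedge_{i=1}^t(S_i\to\mathbf F)$. Each variable of $W$ is put in each $S_i$ independently with probability $\kappa$, where $(1-\kappa)^z=p$. Thus a fixed assignment with $az$ zeros in $W$ covers $S_i$ with probability $p^a$.

Let $f_i$ be the fraction of code points that cover $S_i$. Call the target *good* if every code point falsifies it and $\sum_if_i^2\le20\alpha$.

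The first condition fails with probability at most $2^L(1-p)^t\le2^L\exp(-L)=o(1)$. For the second, two distinct code points both cover $S_i$ only if their intersection does, and Lemma 10(b) applies to that intersection. Hence
$$\mathbb E[f_i^2]\le2^{-L/2}+p^{2-\eta}\le2p^{2-\eta}.$$
By Markov's inequality, the target is good with probability at least $9/10-o(1)$.

*The oracle.* We describe the oracle for good targets, and concede all others to the algorithm. It again keeps a set of exposed indices, and gives up at the $r$th exposure.

An assignment is *blocked* if it covers $S_i$ for an exposed $i$. By Cauchy–Schwarz, the fraction of blocked code points is at most $\sqrt{20\alpha r}\le1/2$. To *probe* an unblocked assignment, the oracle exposes the least $i$ such that the assignment covers $S_i$. If there is no such $i$, the assignment *passes*.

On $\mathrm{MQ}(x)$, the oracle answers 0 if $x$ falsifies $\Gamma$, is a code point, or is blocked. Otherwise it probes $x$, and answers 1 exactly when $x$ passes. By Lemma 10(b), a probed $x$ has at least $(2-\eta)z$ zeros in $W$.

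On $\mathrm{EQ}(h)$, the oracle returns the first code point satisfying $h$, if there is one. Otherwise some clause of $h$ is falsified by at least $2^{L/2-1}/T\ge2^{L/4}$ unblocked code points. Take the first such clause, and let $y$ be the intersection of those points. They all agree on the variables of the clause, so $y$ falsifies it too. Moreover $y$ is an unblocked model of $\Gamma$, and by Lemma 10(c) it has at least $Nz$ zeros in $W$. The oracle probes $y$ and returns it if it passes. Otherwise it repeats this step with the enlarged exposed set.

These answers are truthful, and none is "Correct." So success on a good target requires $r$ exposures.

*Counting exposures.* Fix the algorithm's coins. A *schedule* names $a$ of the membership queries, with an index for each, and lists $r-a$ pairs consisting of an equivalence query and an index. Queries are named by their serial numbers, and all $r$ indices are distinct. For given $a$ there are at most $\binom qa t^a(Tt)^{r-a}$ schedules.

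Given a schedule, replay the interaction, taking the outcome of each probe from the schedule. The replay examines $S_i$ only when the schedule says that $i$ is exposed. At that moment the probed assignment depends only on sets examined earlier, so $S_i$ is independent of it. The assignment therefore covers $S_i$ with conditional probability at most $p^{2-\eta}$ in a membership query, and at most $p^N$ in an equivalence query. The schedule describes the actual run only if all $r$ of these events occur.

Since $Ttp^N=t(2L/t)^N\le1/2$, the probability of a good target and $r$ exposures is at most
$$\sum_{a=0}^r\binom qa\alpha^a(Ttp^N)^{r-a}\le2^{-r}\sum_{a\ge0}\frac{(2q\alpha)^a}{a!}=2^{-r}\exp(2q\alpha).$$
If $q\le r/(4\alpha)$, this is $o(1)$, and the algorithm succeeds with probability at most $1/10+o(1)$. Therefore $q>r/(4\alpha)=\Omega(t^{2-4\eta})$. On the other hand,
$$(me)^{1-\delta}\le(2t^{2+\eta})^{1-4\eta}=O(t^{2-7\eta}).$$
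The theorem follows for large $N$. □

For these sentences the bound is nearly exact. The algorithm of Angluin, Frazier, and Pitt [4] learns any Horn sentence with $m$ clauses and $n$ variables at polynomial cost, using $O(m^2n)$ membership queries. Here $n\le2|W|$, so $m^2n=O(me)$.

## 6. CONCLUSIONS, FUTURE WORK

With CNF hypotheses, deletions-only Horn revision cannot keep its polynomial bounds without membership queries. Removing them makes the cost exponential in $\min(m,e^{1/3})$, up to a factor $O(\log(me))$ in the exponent. On some sentences, polynomial cost takes nearly $me$ of them.

We do not know whether the logarithmic factor can be removed, or whether cost $m^{O(1)}2^{\tilde O(e^{1/3})}$ is possible when $m$ is very large. The exact tradeoff between $e^{2/3}$ and $me$ membership queries is also open.

## 7. REFERENCES

[1] N. Alon, J. Bruck, J. Naor, M. Naor, and R. M. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Trans. Inform. Theory*, 38:509–516, 1992.

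[2] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[3] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[4] D. Angluin, M. Frazier, and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9:147–164, 1992.

[5] M. Arias, A. Feigelson, R. Khardon, and R. A. Servedio. Polynomial certificates for propositional classes. *Inform. Comput.*, 204:816–834, 2006.

[6] A. Blum and M. Singh. Learning functions of $k$ terms. In *Proc. 3rd Annu. Workshop on Comput. Learning Theory*, 1990.

[7] N. H. Bshouty, S. A. Goldman, T. R. Hancock, and S. Matar. Asking questions to minimize errors. *J. Comput. Syst. Sci.*, 52:268–286, 1996.

[8] J. Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms*, 38:68–99, 2011.

[9] J. Goldsmith and R. H. Sloan. More theory revision with queries. In *Proc. 32nd Annu. ACM Sympos. Theory Comput.*, 2000.

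[10] J. Goldsmith and R. H. Sloan. New Horn revision algorithms. *J. Machine Learning Research*, 6:1919–1938, 2005.

[11] J. Goldsmith, R. H. Sloan, B. Szörényi, and G. Turán. Theory revision with queries: Horn, read-once, and parity formulas. *Artificial Intelligence*, 156:139–176, 2004.

[12] J. Goldsmith, R. H. Sloan, and G. Turán. Theory revision with queries: DNF formulas. *Machine Learning*, 47:257–295, 2002.

[13] R. Greiner. The complexity of theory revision. *Artificial Intelligence*, 107:175–217, 1999.

[14] L. Hellerstein, D. Kletenik, L. Sellie, and R. A. Servedio. Tight bounds on proper equivalence query learning of DNF. In *Proc. 25th Annu. Conf. on Learning Theory*, 2012. arXiv:1111.1124.

[15] M. Sipser and D. A. Spielman. Expander codes. *IEEE Trans. Inform. Theory*, 42:1710–1722, 1996.

[16] R. H. Sloan and G. Turán. On theory revision with queries. In *Proc. 12th Annu. Conf. on Comput. Learning Theory*, pages 41–52, 1999.
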